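\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathrsfs}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Rem}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\H}{\mathcal H}
\newcommand{\C}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathrm D}
\newcommand{\V}{\mathrm V}
\newcommand{\BVr}{BV^{\mathrm r}}
\newcommand{\oc}[1]{\mathopen{]}#1]}
\newcommand{\co}[1]{[#1\mathclose{[}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rad}{rad}

\begin{document}

\title[Sweeping processes with expansive jumps]{Sweeping processes with expansive jumps: exact criteria for existence and for uniqueness}
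\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Recupero and Santambrogio proved the well-posedness of convex $BV$ sweeping processes whose behaviour at countably many times is prescribed by nonexpansive maps with summable displacements. We replace nonexpansiveness by arbitrary concave moduli of continuity, and we determine exactly which moduli guarantee uniqueness. We also determine exactly which moduli guarantee existence in an infinite dimensional Hilbert space. The second condition is strictly weaker than the first, although no compactness is assumed. The moving set need only be prox-regular with bounded retraction. For Lipschitz jump maps both criteria are made explicit.
\end{abstract}

\maketitle

\section{Introduction}

In Moreau's sweeping process a point $y(t)$ of a real Hilbert space $\H$ is dragged by a moving closed set $\C(t)$, $t\in[a,b]$, and may only move along inner normal directions. For convex sets whose motion is right continuous and of bounded variation, or merely of bounded retraction, Moreau \cite{Mor77} showed that each $y_0\in\C(a)$ is the starting point of exactly one right continuous $BV$ function such that
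\begin{equation}\label{moreau}
 y(t)\in\C(t),\qquad \D y=v\mu,\qquad -v(t)\in N_{\C(t)}(y(t))\quad\text{for $\mu$-a.e. }t,
\end{equation}
for some positive measure $\mu$ and some density $v$. When $\C$ jumps, the solution is projected onto the new set.

Convexity was later relaxed to prox-regularity, see \cite{EdmThi06,AdlNacThi17} for bounded variation and \cite{GarVil26} for integral formulations. The prox-regular problem with bounded retraction was solved by Recupero \cite{Rec25}, following his work \cite{Rec20} on the convex case. Rougher motions are treated under interior conditions in \cite{KreMonRec,RecStr}.

Recupero and Santambrogio \cite{RecSan18} made the jump law part of the data. They impose the inclusion in \eqref{moreau} outside a set $S$ of times, possibly dense, and require
\[
 y(t)=g_t(y(t-))\qquad\forall t\in S
\]
for given maps $g_t:\C(t-)\to\C(t)$. Their main theorem gives existence and uniqueness when $\C$ is convex valued, right continuous and $BV$, and
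\begin{equation}\label{RS}
 \sum_{t\in S}\|g_t-\mathrm{Id}\|_{\infty}<\infty,\qquad \Lip(g_t)\le1.
\end{equation}
A nonexpansive jump map also appears in the Skorokhod problem of \cite{MRST}.

The second condition in \eqref{RS} can fail for simple laws, such as the projection with respect to a different scalar product. A Gronwall argument would allow Lipschitz constants $L_t\ge 1$ with $\prod_t L_t<\infty$, but this still excludes a fixed constant $L>1$. Some restriction is needed, because jump times may accumulate from the right and amplify arbitrarily small perturbations.

Our purpose is to find the exact restriction. We keep the summability in \eqref{RS}, allow $\C$ to be prox-regular with bounded retraction, and assign to each $g_t$ a concave modulus of continuity. We give two conditions (U) and (E) on the moduli. Condition (U) holds if and only if every problem with these moduli is uniquely solvable. If $\dim\H=\infty$, condition (E) holds if and only if every such problem is solvable. For instance, let $S=\{s_1>s_2>\cdots\}$, let $L>1$, and consider all the problems with
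\begin{equation}\label{example}
 \Lip(g_{s_n})\le L,\qquad \|g_{s_n}-\mathrm{Id}\|_\infty\le n^\beta L^{-n}.
\end{equation}
If $\beta<0$ they are well posed. If $\beta=0$ they all have a solution, and some have infinitely many. If $\beta>0$ and $\dim\H=\infty$, some have no solution.

Condition (U) is an analogue of Kamke's comparison criterion \cite[Chapter III]{Har64}. The main point of the paper is (E), and the fact that it is strictly weaker. Peano's theorem is false in infinite dimension \cite{Die50,Yor70,God74}, and existence without uniqueness is usually obtained from some form of compactness (see \cite{Obe25} for equations on time scales). For differential equations in Hilbert space with a time independent modulus, the thresholds for existence and for uniqueness are both given by Osgood's condition \cite{Shk03}. To get existence beyond the uniqueness threshold we adapt the minimal invariant set argument of Kirk's fixed point theorem \cite{Kir65} to invariant moving subsets of $\C$.

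Section \ref{S:prel} fixes the notation, Section \ref{S:main} contains the statements, and Section \ref{S:proofs} their proofs. In Section \ref{S:appl} we make the criteria explicit for Lipschitz maps, and we discuss oblique projections and compact moving sets.

\section{Preliminaries}\label{S:prel}

Throughout, $\H$ is a real Hilbert space, $-\infty<a<b<\infty$, and $0<r\le\infty$, with $1/\infty=0$. We write $\overline B_\sigma(z)$ for a closed ball and $\Delta f(t):=f(t)-f(t-)$.

\subsection{Prox-regular sets}

If $\K\subseteq\H$ is closed and $p\in\K$, the proximal normal cone $N_\K(p)$ consists of those $u$ such that, for some $\gamma\ge0$, one has $\ip{u}{z-p}\le\gamma\|z-p\|^2$ for all $z\in\K$. A nonempty closed set $\K$ is \emph{$r$-prox-regular} if each $x$ with $d(x,\K)<r$ has a unique nearest point $\Proj_\K(x)$ in $\K$, and
\begin{equation}\label{prox}
 \ip{u}{z-p}\le\frac{\|u\|}{2r}\|z-p\|^2\qquad\forall p,z\in\K,\ \forall u\in N_\K(p).
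\end{equation}
See \cite{PRT00} for equivalent definitions. For $r=\infty$ these are the nonempty closed convex sets. If $p\in\K$ and $\|x-p\|<r$, then $p=\Proj_\K(x)$ if and only if $x-p\in N_\K(p)$. Adding two instances of \eqref{prox} gives
\begin{equation}\label{projlip}
 \|\Proj_\K(x)-\Proj_\K(x')\|\le\frac{\|x-x'\|}{1-\delta/r}
 \qquad\text{if } d(x,\K),\,d(x',\K)\le\delta<r .
\end{equation}

\subsection{Moving sets}

For nonempty $A,A'\subseteq\H$ and $z\in\H$ we set
\[
 e(A,A'):=\sup_{x\in A}d(x,A'),\qquad R(z,A):=\sup_{x\in A}\|x-z\|,\qquad \rad A:=\inf_{z\in A}R(z,A).
\]
If $A$ is bounded, $R(\cdot,A)$ is $1$-Lipschitz. The left limit of a moving set $X$ is
\[
 X(t-):=\{x\in\H:\ d(x,X(s))\to0\text{ as }s\uparrow t\}.
\]
The following lemma is standard (cf.\ \cite[Section 2.4]{Rec25}).

\begin{Lem}\label{L:left}
Let $X(t)$, $t\in[a,b]$, be nonempty sets such that $e(X(s),X(t))\le\Lambda(t)-\Lambda(s)$ for $s\le t$, where $\Lambda$ is a nondecreasing real function. If $t\in\oc{a,b}$, then $X(t-)\ne\emptyset$ and, for every $z\in\H$,
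\[
 d(z,X(s))\to d(z,X(t-)),\qquad R(z,X(s))\to R(z,X(t-))\qquad\text{as }s\uparrow t.
\]
\end{Lem}

\begin{proof}
Let $x_0\in X(s)$, $\eta>0$ and $s=s_0<s_1<\cdots\uparrow t$. Choose $x_k\in X(s_k)$ with $\|x_k-x_{k-1}\|\le\Lambda(s_k)-\Lambda(s_{k-1})+2^{-k}\eta$. Then $x_k$ converges to some $x$. For $s_k\le\tau<t$ we have $d(x,X(\tau))\le\|x-x_k\|+\Lambda(t-)-\Lambda(s_k)$, so $x\in X(t-)$. Hence $e(X(s),X(t-))\le\Lambda(t-)-\Lambda(s)\to0$. This gives one inequality in each limit, and the definition of $X(t-)$ gives the other.
\end{proof}

\subsection{Differential measures}

We denote by $\BVr$ the space of right continuous functions $f:[a,b]\to\H$ of bounded variation. The measure $\D f$ is defined by $\D f(\{a\})=0$ and $\D f(\oc{s,t})=f(t)-f(s)$, and the variation is $\V(f,[s,t])=|\D f|(\oc{s,t})$. The nonatomic part of $\D f$ is $\D^cf$. Besides the Radon--Nikodym theorem in $\H$, we use two classical facts (see \cite{MorVal87}). The first is the chain rule $\D^c(F\circ f)=\ip{\nabla F(f)}{\D^cf}$ for $F$ of class $C^1$. The second is that, if $\D f=v\mu$ with $\mu$ a finite positive measure, then
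\begin{equation}\label{diff}
 v(t)=\lim_{s\uparrow t}\frac{f(t)-f(s)}{\mu(\oc{s,t})}=\lim_{s\downarrow t}\frac{f(s)-f(t)}{\mu(\oc{t,s})}
\end{equation}
for $\mu$-a.e.\ $t$ which is not an atom of $\mu$.

\section{Main results}\label{S:main}

We first describe the bounds imposed on the jump maps, and then the problem.

\begin{Def}\label{D:profile}
A \emph{profile} consists of an at most countable set $S\subseteq\oc{a,b}$, numbers $\eps_t\ge0$ with $\sum_{t\in S}\eps_t<\infty$, and continuous concave functions $\omega_t$ on $\co{0,\infty}$, $t\in S$, such that
\[
 \omega_t(0)=0,\qquad \rho\le\omega_t(\rho)\le\rho+2\eps_t .
\]
\emph{Data} with this profile are $r$-prox-regular sets $\C(t)$, $t\in[a,b]$, a nondecreasing right continuous function $\ell:[a,b]\to\mathbb R$, and maps $g_t:\C(t-)\to\C(t)$, $t\in S$, such that
\begin{gather}
 e(\C(s),\C(t))\le\ell(t)-\ell(s)\quad\text{if } s\le t,\qquad \Delta\ell(t)\le r/2\quad\text{if }t\in\oc{a,b}\setminus S,\label{HC}\\
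 \|g_t(x)-x\|\le\eps_t,\qquad \|g_t(x)-g_t(x')\|\le\omega_t(\|x-x'\|)\qquad\forall x,x'\in\C(t-).\label{Hg}
\end{gather}
\end{Def}

We set $\psi_t(\rho):=\omega_t(\rho)-\rho$. This function is concave and nonnegative, hence nondecreasing. Moreover
\begin{equation}\label{concave}
 \psi_t(\theta\rho)\ge\theta\psi_t(\rho),\qquad \omega_t(\theta\rho)\ge\theta\omega_t(\rho)\qquad\forall\theta\in[0,1].
\end{equation}
Every countable family of uniformly continuous maps with summable displacements satisfies \eqref{Hg} for some profile. Indeed one can take for $\psi_t$ the least concave majorant of $\rho\mapsto\sup_{\|x-x'\|\le\rho}(\|g_t(x)-g_t(x')\|-\|x-x'\|)$.

\begin{Def}
A \emph{solution} starting at $y_0\in\C(a)$ is a function $y\in\BVr$ with $y(a)=y_0$ such that, for some finite positive measure $\mu$ and some $v\in L^1(\mu;\H)$,
\begin{alignat}{2}
 &y(t)\in\C(t)&\qquad&\forall t\in[a,b],\label{P1}\\
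 &\D y=v\mu,\quad -v(t)\in N_{\C(t)}(y(t))&&\text{for $\mu$-a.e. }t\in[a,b]\setminus S,\label{P2}\\
 &y(t)=\Proj_{\C(t)}(y(t-))&&\forall t\in\oc{a,b}\setminus S,\label{P3}\\
 &y(t)=g_t(y(t-))&&\forall t\in S.\label{P4}
\end{alignat}
\end{Def}

The last two conditions make sense, since \eqref{P1} yields $y(t-)\in\C(t-)$ and $d(y(t-),\C(t))\le\Delta\ell(t)$. Condition \eqref{P3} follows from \eqref{P2} whenever $\|\Delta y(t)\|<r$, so it is redundant for convex sets. Since $N_{\C(t)}(y(t))$ is a cone, the inclusion in \eqref{P2} does not depend on the chosen factorization of $\D y$.

\begin{Def}
A \emph{cascade} for a profile is a sequence $(t_n,\rho_n)_{n\ge1}$ with $t_n\in S$ and
\[
 t_{n+1}<t_n,\qquad 0<\rho_{n+1}\le\rho_n\le\omega_{t_n}(\rho_{n+1}),\qquad \rho_n\to0 .
\]
Its \emph{surplus} is $\prod_{n\ge1}\omega_{t_n}(\rho_{n+1})/\rho_n\in[1,\infty]$. We consider the conditions
\begin{itemize}
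\item[(U)] there is no cascade;
\item[(E)] every cascade has finite surplus.
\end{itemize}
\end{Def}

A cascade is a way in which a positive distance can grow out of zero. Its surplus measures how much of the permitted expansion is left unused. Clearly (U) implies (E).

\begin{Thm}\label{T:main}
Let a profile and data with this profile be given.
\begin{itemize}
\item[(i)] If {\rm(E)} holds, then for every $y_0\in\C(a)$ there is a solution starting at $y_0$.
\item[(ii)] If {\rm(U)} holds, this solution is unique, and the map $y_0\mapsto y$ is uniformly continuous on $\C(a)$ for the supremum norm.
\item[(iii)] In any case, for $a\le s<t\le b$ every solution satisfies
\begin{equation}\label{var}
 \V(y,[s,t])\le\ell(t)-\ell(s)+\sum_{\tau\in S\cap\oc{s,t}}\big(\eps_\tau-\Delta\ell(\tau)\big).
\end{equation}
If $y_1,y_2$ are solutions, $w(t):=\exp(-2(\ell(t)-\ell(a))/r)$ and $\phi:=w\|y_1-y_2\|$, then
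\begin{equation}\label{comp}
 \phi(t)\le\phi(s)+\sum_{\tau\in S\cap\oc{s,t}}\psi_\tau(\phi(\tau-)).
\end{equation}
\end{itemize}
\end{Thm}

Neither condition can be weakened, for any profile.

\begin{Thm}\label{T:sharp}
Let a profile be given, and let $\C(t)=\H$ for all $t$.
\begin{itemize}
\item[(i)] If {\rm(U)} fails and $\H\ne\{0\}$, there are Lipschitz maps $g_t$ satisfying \eqref{Hg} for which infinitely many solutions start at $0$.
\item[(ii)] If {\rm(E)} fails and $\dim\H=\infty$, there are Lipschitz maps $g_t$ satisfying \eqref{Hg} for which no solution starts at $0$.
\end{itemize}
\end{Thm}

\begin{Rem}
Take $r=\infty$, $\omega_t(\rho)=\rho$, and let $\ell(t)$ be the Hausdorff variation of $\C$ on $[a,t]$. There is no cascade, and \eqref{comp} says that $\|y_1-y_2\|$ is nonincreasing. We thus recover \cite[Theorem 3.1]{RecSan18}, with the understanding that $S$ is countable and that the sum in the variation estimate runs over $\oc{s,t}$.
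\end{Rem}

\begin{Rem}
Conditions (U) and (E) are not affected by adding finitely many points to $S$. Hence the bound $\Delta\ell(t)\le r/2$ in \eqref{HC} can be relaxed to $\Delta\ell(t)<r$ in parts (i) and (ii) of Theorem \ref{T:main}. It suffices to add the finitely many exceptional times to $S$, with $g_t=\Proj_{\C(t)}$, and to use \eqref{projlip}. At the times of $S$ the jumps of $\C$ may exceed $r$.
\end{Rem}

\section{Proofs}\label{S:proofs}

We use the following existence theorem for the classical process. It is due to Moreau \cite{Mor77} for convex sets and to Recupero \cite[Section 4]{Rec25} for prox-regular sets.

\begin{Thm}\label{T:classical}
Let $\C(t)$, $t\in[a,b]$, be $r$-prox-regular sets with $e(\C(s),\C(t))\le\ell(t)-\ell(s)$ for $s\le t$, where $\ell$ is nondecreasing and right continuous and $\ell(b)-\ell(a)<r$. For every $y_0\in\C(a)$ there is $y\in\BVr$ with $y(a)=y_0$ which satisfies \eqref{P1}, \eqref{P2} with $S=\emptyset$, and $\|y(t)-y(s)\|\le\ell(t)-\ell(s)$ for $s\le t$.
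\end{Thm}

From now on we write
\[
 m(t):=\sum_{\tau\in S\cap\oc{a,t}}\eps_\tau,\qquad m(s,t):=m(t)-m(s),\qquad \ell(s,t):=\ell(t)-\ell(s).
\]
The a priori estimates follow from the usual hypomonotonicity argument.

\begin{Lem}\label{L:apriori}
Part {\rm(iii)} of Theorem \ref{T:main} holds.
\end{Lem}

\begin{proof}
Let $y$ be a solution. Take $\mu:=|\D y|+\D\ell$ and write $\D y=v\mu$, $\D\ell=h\mu$. Let $t$ be a nonatom of $\mu$ at which the inclusion in \eqref{P2} holds, and \eqref{diff} holds for $y$ and $\ell$. For $s<t$ close to $t$, the point $z:=\Proj_{\C(t)}(y(s))$ satisfies $\|z-y(s)\|\le\ell(s,t)$ and $\|z-y(t)\|\le\mu(\oc{s,t})$. By \eqref{prox},
\[
 \ip{v(t)}{y(t)-y(s)}\le\|v(t)\|\Big(\ell(s,t)+\frac{\mu(\oc{s,t})^2}{2r}\Big).
\]
Dividing by $\mu(\oc{s,t})$ and letting $s\uparrow t$ we get $\|v(t)\|\le h(t)$. As $S$ is countable, it follows that $|\D^cy|\le\D^c\ell$. Moreover $\|\Delta y(t)\|\le\Delta\ell(t)$ off $S$ and $\|\Delta y(t)\|\le\eps_t$ on $S$. This proves \eqref{var}.

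Let $u:=y_1-y_2$. By \eqref{prox} and the bound just proved, $2\ip{u}{\D^cu}\le\frac2r\|u\|^2\D^c\ell$. The chain rule gives $\D^c(\phi^2)\le0$, and then $\D^c\sqrt{\phi^2+\eta}\le0$ for every $\eta>0$. The jumps of $\sqrt{\phi^2+\eta}$ are at most $(\Delta\phi)^+$. Letting $\eta\to0$ we obtain
\[
 \phi(t)-\phi(s)\le\sum_{\tau\in\oc{s,t}}(\Delta\phi(\tau))^+ .
\]
If $\tau\notin S$, then $\Delta\phi(\tau)\le0$ by \eqref{P3}, \eqref{projlip} and the inequality $(1-x)^{-1}\le\exp(2x)$ on $[0,1/2]$. If $\tau\in S$, then $\phi(\tau)\le w(\tau-)\,\omega_\tau(\|u(\tau-)\|)\le\omega_\tau(\phi(\tau-))$ by \eqref{concave}. This proves \eqref{comp}.
\end{proof}

We turn to scalar inequalities. A real function $f$ on a subinterval of $[a,b]$ is \emph{$M$-controlled} if $f-Mm$ is nonincreasing, and \emph{controlled} if this holds for some $M\ge0$. In this case
\begin{equation}\label{jumpsum}
 f(t)-f(s)\le\sum_{\tau\in S\cap\oc{s,t}}(\Delta f(\tau))^+\qquad\text{for } s\le t.
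\end{equation}
Indeed, splitting the interval at the points of a finite set $F\subseteq S\cap\oc{s,t}$ bounds the left side by $\sum_{F}\Delta f(\tau)+M\sum_{(S\cap\oc{s,t})\setminus F}\eps_\tau$, and the last sum can be made arbitrarily small.

In particular a nondecreasing controlled function is right continuous, and its increments are the sums of its jumps on $S$. By a diagonal argument on the jumps, a bounded sequence of nondecreasing $2$-controlled functions has a uniformly convergent subsequence.

A \emph{subsolution} is a controlled function $\phi:[a,b]\to\co{0,\infty}$ with $\phi(t)\le\omega_t(\phi(t-))$ for all $t\in S$. If $\phi$ is an $M$-controlled subsolution, so is its \emph{running maximum} $\rho(t):=\sup_{[a,t]}\phi$. This follows from $\rho(t)=\max\{\rho(t-),\phi(t)\}$ and $\phi(t-)\le\rho(t-)$.

\begin{Lem}\label{L:cascade}
Let $\rho$ be a nondecreasing subsolution with $\rho(a)=0<\rho(b)$. Then $\{\rho=0\}=[a,c]$ for some $c<b$, and there exists a cascade. Set
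\[
 \kappa_t:=\omega_t(\rho(t-))/\rho(t)\ge1,\qquad t\in S\cap\oc{c,b}.
\]
If {\rm(E)} holds, then $\prod_{t\in S\cap\oc{c,c'}}\kappa_t\to1$ as $c'\downarrow c$.
\end{Lem}

\begin{proof}
If $\rho(t-)=0$ then $\rho(t)=0$, so the zero set is a closed interval $[a,c]$, and $\rho(c+)=0$. For $s>c$ the function $\log\rho$ is nondecreasing and controlled on $[s,b]$, so its increments there are sums of jumps on $S$.

Let $b=b_0>b_1>\cdots\downarrow c$ and $S_j:=S\cap\oc{b_j,b_{j-1}}$. Choose finite sets $F_j\subseteq S_j$ such that
\begin{equation}\label{Fj}
 \sum_{t\in S_j\setminus F_j}\Delta\log\rho(t)\le2^{-j}\log2,\qquad
 \sum_{t\in F_j}\log\kappa_t\ge\min\Big\{1,\frac12\sum_{t\in S_j}\log\kappa_t\Big\},
\end{equation}
and let $F:=\bigcup_jF_j$. Since $\rho(c+)=0$, we have $\sum_F\Delta\log\rho=\infty$. So $F$ is infinite and can be listed as $t_1>t_2>\cdots$. Define
\[
 \rho_1:=\rho(b)/2,\qquad \rho_{n+1}:=\rho_n\,\rho(t_n-)/\rho(t_n).
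\]
Then $\rho_n\downarrow0$. The first inequality in \eqref{Fj} gives $\rho(b)/\rho(t_n-)\le2\rho_1/\rho_{n+1}$, that is $\rho_{n+1}\le\rho(t_n-)$. Hence, by \eqref{concave},
\[
 \frac{\omega_{t_n}(\rho_{n+1})}{\rho_n}\ge\frac{\rho_{n+1}}{\rho_n}\,\frac{\omega_{t_n}(\rho(t_n-))}{\rho(t_n-)}=\kappa_{t_n}\ge1 .
\]
Thus $(t_n,\rho_n)$ is a cascade with surplus at least $\prod_F\kappa_t$. Under (E) this product is finite. The second inequality in \eqref{Fj} then shows that $\sum_{j\ge J}\sum_{t\in S_j}\log\kappa_t\to0$ as $J\to\infty$.
\end{proof}

Next we show that small pieces of a prox-regular set have the convexity properties required by Kirk's argument. Let $\K$ be $r$-prox-regular, and let $\B:=\K\cap\overline B_{\sigma_0}(z_0)$, where $z_0\in\K$ and $\sigma_0\le r/4$ is finite. For $x,x'\in\B$ and $\theta\in[0,1]$ put
\[
 [x,x']_\theta:=\Proj_\K((1-\theta)x+\theta x').
\]
We call $A\subseteq\B$ \emph{$\K$-convex} if it is nonempty and closed, and $[x,x']_\theta\in A$ for all $x,x'\in A$ and $\theta\in[0,1]$.

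\begin{Lem}\label{L:geom}
In this setting the following hold.
\begin{itemize}
\item[(i)] The set $\B$ is $\K$-convex. So is every nonempty intersection of a $\K$-convex set with a family of closed balls centred in $\B$.
\item[(ii)] If $(A_i)$ is a chain of $\K$-convex sets, then $A:=\bigcap_iA_i$ is $\K$-convex and $d(z,A)=\sup_id(z,A_i)$ for every $z\in\B$.
\item[(iii)] If $A$ is $\K$-convex, then $\diam A\ge\frac65\rad A$.
\item[(iv)] If $A$ is $\K$-convex and $\sigma\ge\frac{11}{10}\rad A$, then $A^\sigma:=\{x\in A:R(x,A)\le\sigma\}$ is $\K$-convex, and $d(x,A^\sigma)\le160\,(R(x,A)-\sigma)^+$ for every $x\in A$.
\end{itemize}
\end{Lem}

\begin{proof}
Let $x,x',z\in\B$. Put $q:=(1-\theta)x+\theta x'$, $p:=[x,x']_\theta$, $h:=\|q-p\|$ and $\beta:=\theta(1-\theta)\|x-x'\|^2$. We claim that
\begin{equation}\label{UC}
 \|p-x\|\le2\theta\|x-x'\|,\qquad \|z-p\|^2\le(1-\theta)\|z-x\|^2+\theta\|z-x'\|^2-\beta/2 .
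\end{equation}
We have $h\le\min\{\theta,1-\theta\}\|x-x'\|$, which gives the first inequality and $h^2\le\beta$. For the second we use the identity
\[
 (1-\theta)\|\zeta-x\|^2+\theta\|\zeta-x'\|^2=\|\zeta-q\|^2+\beta,\qquad\zeta\in\H .
\]
If $r=\infty$, then $p=q$ and we are done. Otherwise, test \eqref{prox} for $u=q-p$ with $x$ and with $x'$, and average. This gives $h^2\le\frac h{2r}(h^2+\beta)$, so $h\le\beta/r\le r/16$ and $\|z-p\|\le9r/16$. Testing with $z$ gives
\[
 \|z-q\|^2\ge\|z-p\|^2-\frac hr\|z-p\|^2\ge\|z-p\|^2-\frac\beta2 .
\]
This proves \eqref{UC}, and (i) follows at once.

(ii) Let $\delta:=\sup_id(z,A_i)$. The sets $A_i\cap\overline B_{\delta+\eta}(z)$, $\eta>0$, are nonempty and closed and form a filter base. If $x,x'$ belong to one of them, \eqref{UC} with $\theta=1/2$ gives $\|x-x'\|^2\le8((\delta+\eta)^2-d(z,A_i)^2)$. So the filter base is Cauchy, and its limit lies in $A\cap\overline B_\delta(z)$.

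(iii) Write $\alpha:=\rad A$ and $R:=R(\cdot,A)$. By \eqref{UC},
\begin{equation}\label{Rconv}
 R([x,x']_\theta)^2\le(1-\theta)R(x)^2+\theta R(x')^2-\tfrac12\theta(1-\theta)\|x-x'\|^2\qquad\forall x,x'\in A.
\end{equation}
The left side is at least $\alpha^2$, and $R(x')\le\diam A$. Choose $x$ with $R(x)^2\le\alpha^2+\eta$, and then $x'$ with $\|x-x'\|^2\ge\alpha^2-\eta$. Let $\eta\to0$, divide by $\theta$, and let $\theta\to0$. We obtain $(\diam A)^2\ge\frac32\alpha^2\ge(\frac65\alpha)^2$.

(iv) If $\alpha=0$, then $A$ is a singleton and there is nothing to prove. Otherwise choose $x'\in A$ with $R(x')^2\le\frac{11}{10}\alpha^2$. Then $\sigma^2-R(x')^2\ge\alpha^2/10$, so $A^\sigma$ is nonempty, and it is $\K$-convex by (i). Let $x\in A$ with $R(x)>\sigma$. Since $R(x)\le\diam A\le2\alpha$,
\[
 \theta:=\frac{R(x)^2-\sigma^2}{R(x)^2-R(x')^2}\le\frac{40\,(R(x)-\sigma)}{\alpha}.
\]
We have $0<\theta<1$, and $[x,x']_\theta\in A^\sigma$ by \eqref{Rconv}. By \eqref{UC} this point is within $4\theta\alpha$ of $x$.
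\end{proof}

We first prove existence on short intervals, where
\begin{equation}\label{small}
 \ell(a,b)\le r/4,\qquad m(b)\le r/16 .
\end{equation}
Then $1/2\le w\le1$. For $s\in[a,b]$ and $x\in\C(s)$, Theorem \ref{T:classical} provides a solution on $[s,b]$ of the problem with $S=\emptyset$, starting at $x$. It is unique by Lemma \ref{L:apriori}. We denote it by $t\mapsto\Phi_{t,s}x$ and call it a \emph{flow line}. By uniqueness and Lemma \ref{L:apriori}, for $s\le\tau\le t$ we have $\Phi_{t,\tau}\Phi_{\tau,s}=\Phi_{t,s}$ and
\begin{equation}\label{flow}
 \|\Phi_{t,s}x-x\|\le\ell(s,t),\qquad w(t)\|\Phi_{t,s}x-\Phi_{t,s}x'\|\le w(s)\|x-x'\| .
\end{equation}
If a flow line $z(\cdot)$ starts before $t\in S$, then $\|\Delta z(t)\|=d(z(t-),\C(t))\le\eps_t$, because $g_t(z(t-))\in\C(t)$. Therefore
\begin{equation}\label{kick}
 w(t)\|g_t(x)-z(t)\|\le w(t-)\|x-z(t-)\|+2\eps_t\qquad\forall x\in\C(t-).
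\end{equation}

Solutions can be recognized by comparison with flow lines.

\begin{Lem}\label{L:recognize}
Assume \eqref{small}. Let $y$ satisfy \eqref{P1} and
\begin{equation}\label{shadow}
 \|y(t)-\Phi_{t,s}y(s)\|\le4m(s,t)\qquad\text{for } s\le t .
\end{equation}
Then $y\in\BVr$, and \eqref{P2} and \eqref{P3} hold.
\end{Lem}

\begin{proof}
Let $\mu:=\D\ell+4\D m$. Then $\|y(t)-y(s)\|\le\mu(\oc{s,t})$, so $y\in\BVr$ and $\D y=v\mu$ for some $v$. Put $x_s(\tau):=\Phi_{\tau,s}y(s)$.

Let $t\in\oc{a,b}\setminus S$. As $s\uparrow t$ we have $x_s(t)\to y(t)$ by \eqref{shadow}, and $x_s(t-)\to y(t-)$ by \eqref{flow}. Since $x_s(t)=\Proj_{\C(t)}(x_s(t-))$, \eqref{projlip} yields \eqref{P3}. This also proves the inclusion in \eqref{P2} at the atoms of $\mu$ outside $S$.

Now let $s$ be a nonatom at which \eqref{diff} holds for $y$, and $m(s,t)/\mu(\oc{s,t})\to0$ as $t\downarrow s$. Since $\D m$ is purely atomic, $\mu$-a.e.\ nonatom has these properties. Write $\D x_s=-n|\D x_s|$, where $n(\tau)$ is a unit vector of $N_{\C(\tau)}(x_s(\tau))$ for $|\D x_s|$-a.e.\ $\tau$. Let $z\in\C(s)$ and $t>s$. For $\tau\in\oc{s,t}$, the vector $\Proj_{\C(\tau)}(z)-x_s(\tau)$ is within $2\ell(s,t)$ of $z-y(s)$. So \eqref{prox} gives
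\[
 \ip{n(\tau)}{z-y(s)}\le\Gamma(t):=\frac{(\|z-y(s)\|+2\ell(s,t))^2}{2r}+2\ell(s,t).
\]
Integrating with respect to $|\D x_s|\le\mu$ and using \eqref{shadow}, we get
\[
 \ip{y(s)-y(t)}{z-y(s)}\le\Gamma(t)\,\mu(\oc{s,t})+4m(s,t)\|z-y(s)\|.
\]
Divide by $\mu(\oc{s,t})$ and let $t\downarrow s$. We obtain $\ip{-v(s)}{z-y(s)}\le\|z-y(s)\|^2/(2r)$ for all $z\in\C(s)$. Hence $-v(s)\in N_{\C(s)}(y(s))$.
\end{proof}

The next proposition is the core of the paper.

\begin{Prop}\label{P:local}
Assume {\rm(E)} and \eqref{small}. Then a solution starts at every $y_0\in\C(a)$.
\end{Prop}

\begin{proof}
Set
\[
 \B(t):=\{x\in\C(t):\ w(t)\|x-\Phi_{t,a}y_0\|\le2m(t)\}.
\]
By \eqref{small}, Lemma \ref{L:geom} applies with $\K=\C(t)$ and $\B=\B(t)$. A \emph{tube} is a family of $\C(t)$-convex sets $X(t)\subseteq\B(t)$, $t\in[a,b]$, with the following two properties.
\begin{itemize}
\item[(T1)] There is $M\ge0$ such that $w(t)\,d(\Phi_{t,s}x,X(t))\le Mm(s,t)$ for all $s\le t$ and $x\in X(s)$.
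\item[(T2)] $g_t(X(t-))\subseteq X(t)$ for every $t\in S$.
\end{itemize}
By \eqref{flow} and \eqref{kick}, $\B$ is a tube. Lemma \ref{L:left} applies to every tube, with $\Lambda=\ell+2Mm$. We shall prove that a minimal tube exists and is single valued.

\smallskip
\emph{Step 1. Every tube satisfies {\rm(T1)} with $M=2$, and there is a minimal tube.}
For a flow line $z(\cdot)$ let $f(t):=w(t)\,d(z(t),X(t))$. If (T1) holds, then \eqref{flow} gives $f(t)\le w(s)\|z(s)-x\|+Mm(s,t)$ for all $x\in X(s)$. So (T1) is equivalent to saying that all such functions $f$ are $M$-controlled, and the same equivalence holds on every subinterval.

If $t\in S$ and $z$ starts before $t$, then $f(t-)=w(t-)\,d(z(t-),X(t-))$ by Lemma \ref{L:left}. The inclusion $g_t(X(t-))\subseteq X(t)$ and \eqref{kick} therefore imply
\begin{equation}\label{fjump}
 \Delta f(t)\le2\eps_t .
\end{equation}
By \eqref{jumpsum}, $f$ is $2$-controlled, as claimed. Since $X(t)$ is closed, we deduce that for $s\le t$
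\begin{equation}\label{follow}
 \forall x\in X(s)\quad\exists x'\in X(t):\qquad w(t)\|x'-\Phi_{t,s}x\|\le3m(s,t).
\end{equation}

As $\Phi_{t,s}\B(s)\subseteq\B(t)$ and the constant $M=2$ is common to all tubes, Lemma \ref{L:geom}(ii) shows that the pointwise intersection of a chain of tubes has $\C(t)$-convex values and satisfies (T1). It also satisfies (T2), because its left limits are contained in those of each member of the chain. By Zorn's lemma there is a minimal tube $X$, which we now fix. We write
\[
 R_t(z):=w(t)R(z,X(t)),\qquad R_{t-}(z):=w(t-)R(z,X(t-)).
\]

\smallskip
\emph{Step 2. The minimal tube satisfies}
\begin{alignat}{2}
 &R_t(\Phi_{t,s}z)\le R_s(z)+3m(s,t)&\qquad&\text{for } s\le t,\ z\in X(s),\label{A}\\
 &R_s(g_s(\zeta))\le\omega_s(R_{s-}(\zeta))&&\text{for } s\in S,\ \zeta\in X(s-).\label{B}
\end{alignat}
Let $z\in X(s)$ and $\sigma\ge0$. Suppose that the ball $\{x:w(s)\|x-z\|\le\sigma\}$ contains $X(s)$, or that $s\in S$ and this ball contains $g_s(X(s-))$. Define $Y(t):=X(t)$ for $t<s$, and
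\[
 Y(t):=\{x\in X(t):\ w(t)\|x-\Phi_{t,s}z\|\le\sigma+3m(s,t)\}\qquad\text{for }t\ge s .
\]
We check that $Y$ is a tube.

We have $z\in Y(s)$. If $s\le t\le t'$ and $x\in Y(t)$, then the point $x'\in X(t')$ given by \eqref{follow} belongs to $Y(t')$, by \eqref{flow}. So all the sets $Y(t)$ are nonempty, hence $\C(t)$-convex by Lemma \ref{L:geom}(i), and (T1) holds on $[s,b]$ with $M=3$. It also holds on $\co{a,s}$.

Let $f$ be the function associated as in Step 1 with $Y$ and a flow line starting before $s$. Then $\Delta f(s)\le2\Delta m(s)$. In the first case this is because $Y=X$ on $[a,s]$. In the second case $g_s(Y(s-))\subseteq Y(s)$, and the proof of \eqref{fjump} applies. So $f$ is $3$-controlled, and (T1) holds on $[a,b]$.

Property (T2) is clear for $t\le s$. For $t>s$ it follows from (T2) for $X$ and from \eqref{kick}. Thus $Y$ is a tube, and $Y=X$ by minimality.

The choice $\sigma=R_s(z)$ gives \eqref{A}. For \eqref{B} take $z=g_s(\zeta)$ and $\sigma=\omega_s(R_{s-}(\zeta))$. This is allowed because, by \eqref{concave}, every $x\in X(s-)$ satisfies
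\[
 w(s)\|g_s(x)-g_s(\zeta)\|\le w(s-)\,\omega_s(\|x-\zeta\|)\le\omega_s(w(s-)\|x-\zeta\|)\le\sigma .
\]

\smallskip
\emph{Step 3. The function $\phi(t):=w(t)\rad X(t)$ is a subsolution.}
For $s<t$ and $z\in X(s)$, (T1) and \eqref{A} give
\begin{equation}\label{radest}
 R_t(\Phi_{t,s}z)+w(t)\,d(\Phi_{t,s}z,X(t))\le R_s(z)+5m(s,t).
\end{equation}
The left side is at least $\phi(t)$. Taking the infimum over $z$, we see that $\phi$ is $5$-controlled.

Now let $t\in S$. By Lemma \ref{L:left} we may take left limits at $t$ in \eqref{radest}, and in the same way we find $\inf_{X(t-)}R_{t-}\le\phi(s)+5(m(t-)-m(s))$. Letting $s\uparrow t$ gives $\inf_{X(t-)}R_{t-}\le\phi(t-)$. Since $\omega_t$ is continuous and nondecreasing, (T2) and \eqref{B} yield $\phi(t)\le\omega_t(\phi(t-))$.

\smallskip
\emph{Step 4. We have $\phi\equiv0$.}
Suppose not. Since $X(a)=\{y_0\}$, Lemma \ref{L:cascade} applies to the running maximum $\rho$ of $\phi$. With the notation of that lemma, choose $c'>c$ such that $\prod_{S\cap\oc{c,c'}}\kappa_t<\frac{12}{11}$, and set
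\[
 \sigma(t):=\frac{11}{10}\,\rho(t)\prod_{\tau\in S\cap\oc{c,t}}\kappa_\tau\quad\text{for }t\le c',\qquad \sigma(t):=\infty\quad\text{for }t>c',
\]
an empty product being $1$. Then $\sigma$ is nondecreasing, $\sigma\ge\frac{11}{10}\phi$, and
\begin{equation}\label{super}
 \omega_t(\sigma(t-))\le\sigma(t)\qquad\forall t\in S\cap\oc{a,c'}.
\end{equation}
Indeed both sides vanish for $t\le c$. For $c<t\le c'$ there is $q\ge1$ with $\sigma(t-)=q\rho(t-)$ and $\sigma(t)=q\kappa_t\rho(t)=q\,\omega_t(\rho(t-))$, and \eqref{concave} applies.

Define
\[
 Y(t):=\{x\in X(t):\ R_t(x)\le\sigma(t)\}.
\]
These sets are $\C(t)$-convex by Lemma \ref{L:geom}(iv). We claim that $Y$ is a tube. Since $Y(t)=X(t)$ for $t>c'$, it is enough to check (T1) and (T2) for $t\le c'$.

If $t\in S$ and $x\in Y(t-)$, then $x\in X(t-)$, and $R_{t-}(x)\le\sigma(t-)$ by Lemma \ref{L:left}. So $g_t(x)\in Y(t)$ by \eqref{B} and \eqref{super}. This is (T2).

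If $s\le t$ and $x\in Y(s)$, let $x'\in X(t)$ be given by \eqref{follow}. By \eqref{A},
\[
 R_t(x')\le\sigma(s)+6m(s,t)\le\sigma(t)+6m(s,t).
\]
Lemma \ref{L:geom}(iv) then gives $w(t)\,d(x',Y(t))\le960\,m(s,t)$. So (T1) holds with $M=963$.

By minimality $Y=X$, that is, $w(t)\diam X(t)\le\sigma(t)$ for all $t$. Lemma \ref{L:geom}(iii) yields $\frac65\phi(t)\le\sigma(c')$ for all $t\le c'$. Therefore
\[
 \frac65\,\rho(c')\le\sigma(c')<\frac{11}{10}\cdot\frac{12}{11}\,\rho(c')=\frac65\,\rho(c'),
\]
a contradiction.

\smallskip
Thus $X(t)=\{y(t)\}$ for a function $y$ with $y(a)=y_0$. Property (T1) with $M=2$ implies \eqref{shadow}, so Lemma \ref{L:recognize} applies. Finally $X(t-)=\{y(t-)\}$, so (T2) is \eqref{P4}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Part (iii) is Lemma \ref{L:apriori}.

(i) Consider the functions starting at $y_0$, defined on an interval $[a,T]$ or $\co{a,T}$, which are solutions on each compact interval $[a,t]$ of their domain. By Zorn's lemma one of them, say $y$, has no proper extension.

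Suppose that its domain is $\co{a,T}$. By \eqref{var} the limit $y(T-)$ exists. It belongs to $\C(T-)$, and $d(y(T-),\C(T))\le\Delta\ell(T)$. Defining $y(T)$ by \eqref{P3} or \eqref{P4}, we obtain a solution on $[a,T]$, against maximality. So the domain is $[a,T]$.

If $T<b$, then by right continuity of $\ell$ and $m$ condition \eqref{small} holds for the problem restricted to some interval $[T,T']$ with $T'>T$. The restricted profile satisfies (E), so Proposition \ref{P:local} extends $y$ to $[a,T']$. Hence $T=b$.

(ii) If uniqueness or uniform continuity fails, there are $\alpha>0$ and pairs of solutions whose weighted distances $\phi_k$ satisfy $\phi_k(a)\to0$ and $\sup\phi_k\ge\alpha$. By \eqref{comp} each $\phi_k$ is a $2$-controlled subsolution. A subsequence of the running maxima converges uniformly to a nondecreasing subsolution $\rho$ with $\rho(a)=0$ and $\rho(b)\ge\alpha$. By Lemma \ref{L:cascade} there is a cascade, contrary to (U).
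\end{proof}

It remains to construct the counterexamples. In the second one the jumps push the solution along more and more orthogonal directions, in the spirit of \cite{Die50,Yor70}. The forcing term is modelled on Kakutani's fixed point free map of the ball \cite{Kak43}.

\begin{proof}[Proof of Theorem \ref{T:sharp}]
Let $(t_n,\rho_n)$ be a cascade. We take $g_t:=\mathrm{Id}$ if $t$ is not one of the $t_n$, and
\begin{equation}\label{block}
 g_{t_n}(x):=x+(\rho_n-\rho_{n+1})\,G_n(x/\rho_{n+1})+\lambda_n\rho_n\,G_n'(x/\rho_{n+1}),
\end{equation}
where $\lambda_n:=\min\{1,\omega_{t_n}(\rho_{n+1})/\rho_n-1\}$ and $G_n,G'_n:\H\to\overline B_{1/2}(0)$ are nonexpansive maps to be chosen.

The two coefficients in \eqref{block} are nonnegative, and their sum is at most $\psi_{t_n}(\rho_{n+1})\le2\eps_{t_n}$. So the displacement is at most $\eps_{t_n}$. If $\|x-x'\|=\delta$, then \eqref{concave} and the monotonicity of $\psi_{t_n}$ give
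\[
 \|g_{t_n}(x)-g_{t_n}(x')\|\le\delta+\psi_{t_n}(\rho_{n+1})\min\{\delta/\rho_{n+1},1\}\le\omega_{t_n}(\delta).
\]
Thus the maps are Lipschitz and \eqref{Hg} holds. All normal cones are trivial, so solutions starting at $0$ correspond, through $x_n=y(t_n)$, to sequences such that
\begin{equation}\label{orbit}
 x_n=g_{t_n}(x_{n+1})\quad\forall n\ge1,\qquad x_n\to0 .
\end{equation}

(i) Let $G_n$ be the projection onto $\overline B_{1/2}(0)$ and let $G_n'=0$. Then $x_n=\rho_nu$ satisfies \eqref{orbit} for every $u\in\overline B_{1/2}(0)$.

(ii) Choose the cascade with infinite surplus, so that $\sum_n\lambda_n=\infty$. Split the positive integers into consecutive finite blocks $I_1,I_2,\dots$ with $\sum_{n\in I_k}\lambda_n\ge1$. Let $(\xi_k)$ be an orthonormal sequence, and let $\H_k$ be the closed span of $\{\xi_j:j\ge k\}$. For $n\in I_k$ put
\[
 G_n:=\Proj_{\H_k\cap\overline B_{1/2}(0)},\qquad G'_n(u):=\big(\tfrac12-\|u\|\big)^+\xi_k .
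\]
Suppose that \eqref{orbit} holds, and let $u_n:=x_n/\rho_n$. Since $x_n=\sum_{j\ge n}(x_j-x_{j+1})$, we have $u_n,u_{n+1}\in\H_k$ for $n\in I_k$.

If $\|u_{n+1}\|\ge\frac12$, then $\|x_n\|=\|x_{n+1}\|+(\rho_n-\rho_{n+1})/2$. If $\|u_{n+1}\|\le\frac12$, then
\begin{equation}\label{rec}
 u_n=u_{n+1}+\lambda_n\big(\tfrac12-\|u_{n+1}\|\big)\xi_k,
\end{equation}
so $\|u_n\|\le\frac12$ as well. It follows that $(\|x_n\|-\rho_n/2)^+$ does not depend on $n$. This quantity tends to $0$, hence $\|u_n\|\le\frac12$ and \eqref{rec} holds for every $n$.

Let $\beta_k:=\sum_{n\in I_k}\lambda_n(\frac12-\|u_{n+1}\|)$. The coordinate $\ip{u_n}{\xi_k}$ vanishes for $n>\max I_k$. By \eqref{rec} it lies in $[0,\beta_k]$ for all $n$, and it equals $\beta_k$ for $n=1$. Bessel's inequality for $u_1$ gives $\gamma_k:=(\sum_{j\ge k}\beta_j^2)^{1/2}\to0$. For $n\in I_k$ we have $u_{n+1}\in\H_k$, so $\|u_{n+1}\|\le\gamma_k$. For large $k$ we conclude that $\gamma_k\ge\beta_k\ge\frac12-\gamma_k$, which is impossible.
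\end{proof}

\section{Applications}\label{S:appl}

\subsection{Lipschitz jump maps}

Let $1\le L_t<\infty$. The maps with $\|g_t-\mathrm{Id}\|_\infty\le\eps_t$ and $\Lip(g_t)\le L_t$ are exactly those which satisfy \eqref{Hg} with
\begin{equation}\label{lipprofile}
 \omega_t(\rho)=\min\{L_t\rho,\ \rho+2\eps_t\}.
\end{equation}
For a finite set $F\subseteq S$ define $W^F\in l^1(S)$ by
\[
 W^F_s:=0\quad\text{if }s\in F,\qquad W^F_s:=\eps_s\prod_{t\in F,\ t>s}L_t\quad\text{if }s\in S\setminus F.
\]
Thus $W_s^F$ is the size of the jump at $s$, amplified by the later jumps in $F$. The next theorem says that (U) holds exactly when $0$ lies in the norm closure of the set of all $W^F$, and that (E) holds exactly when $0$ lies in its weak$^*$ closure in $l^1(S)=c_0(S)^*$.

\begin{Thm}\label{T:lip}
For the profile \eqref{lipprofile}, condition {\rm(U)} is equivalent to $\inf_F\sum_sW^F_s=0$. Condition {\rm(E)} is equivalent to
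\[
 \inf_F\sum_{s\in S}\theta_sW_s^F=0\qquad\text{for every nonnegative }\theta\in c_0(S).
\]
\end{Thm}

\begin{proof}
Let $(t_n,\rho_n)$ be a cascade and let $F$ be finite. Use $\rho_n\le L_{t_n}\rho_{n+1}$ when $t_n\in F$, and $\rho_n\le\rho_{n+1}+2\eps_{t_n}$ otherwise. Iterating, we get $\rho_1\le2\sum_sW_s^F$.

Conversely, suppose that $\alpha:=\inf_F\sum_sW_s^F>0$, and let $F_k\uparrow S$ be finite sets. Let $\rho^k$ be the right continuous pure jump function with $\rho^k(a)=0$ whose jump at $t$ is $2\eps_t$ for $t\in S\setminus F_k$, and $\psi_t(\rho^k(t-))$ for $t\in F_k$. It is defined by a finite recursion. If $F$ is the set of $t\in F_k$ with $\Delta\rho^k(t)<2\eps_t$, then $\rho^k(t)=L_t\rho^k(t-)$ on $F$, so $\rho^k(b)=2\sum_sW_s^F\ge2\alpha$. A subsequence of $(\rho^k)$ converges uniformly to a nondecreasing subsolution $\rho$ with $\rho(a)=0<\rho(b)$, and Lemma \ref{L:cascade} gives a cascade. The first equivalence is proved.

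Call \emph{$\theta$-cascade} a cascade for \eqref{lipprofile} with $\theta_t\eps_t$ in place of $\eps_t$. By the first equivalence, it remains to show that (E) fails if and only if there is a $\theta$-cascade for some nonnegative $\theta\in c_0(S)$.

Let $(t_n,\rho_n)$ have infinite surplus, and let $P_n:=\prod_{j<n}\omega_{t_j}(\rho_{j+1})/\rho_j$. Then $P_n\uparrow\infty$ and $\rho_n/P_n=\omega_{t_n}(\rho_{n+1})/P_{n+1}$. So $(t_n,\rho_n/P_n)$ is a $\theta$-cascade, with $\theta_{t_n}:=1/P_{n+1}$ and $\theta:=0$ elsewhere.

Conversely, let $(t_n,\rho_n)$ be a $\theta$-cascade with $\theta\in c_0(S)$. Dropping finitely many terms, we may assume $\theta_{t_n}\le1$ and $\rho_n\le1$. Set
\[
 M_n:=\min\Big\{\rho_{n+1}^{-1/2},\ \inf_{j\ge n}\frac1{\theta_{t_j}}\Big\},\qquad q_1:=1,\qquad q_{n+1}:=\min\Big\{M_n,\ \frac{q_n\rho_n}{\rho_{n+1}}\Big\},
\]
with $1/0=\infty$. Then $1\le M_n\uparrow\infty$, and $q_n$ is nondecreasing. If $q_n$ were bounded, $q_n\rho_n$ would be eventually a positive constant, against $\rho_n\to0$. So $q_n\to\infty$. The sequence $\rho_n':=q_n\rho_n$ is nonincreasing and tends to $0$. Since $q_{n+1}\theta_{t_n}\le1$, we have
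\[
 \omega_{t_n}(\rho'_{n+1})\ge q_{n+1}\rho_n=\frac{q_{n+1}}{q_n}\,\rho_n' .
\]
Hence $(t_n,\rho_n')$ is a cascade with infinite surplus.
\end{proof}

The following test does not depend on how the jump times are ordered.

\begin{Cor}\label{C:Q}
Consider data with the profile \eqref{lipprofile}, with $S$ infinite. Let $(s_n)$ be any enumeration of $S$, and let
\[
 Q_n:=L_{s_1}\cdots L_{s_n}\sum_{k>n}\eps_{s_k}.
\]
If $\liminf_nQ_n<\infty$, a solution starts at every $y_0\in\C(a)$. If $\liminf_nQ_n=0$, in particular if $\prod_t L_t<\infty$, this solution is unique.
\end{Cor}

\begin{proof}
For $F=\{s_1,\dots,s_n\}$ and bounded $\theta\ge0$ we have $\sum_s\theta_sW_s^F\le Q_n\sup_{k>n}\theta_{s_k}$. Apply Theorems \ref{T:lip} and \ref{T:main}.
\end{proof}

In example \eqref{example}, $Q_n$ is comparable to $n^\beta$. So (U) holds for $\beta<0$ and (E) holds for $\beta\le0$. On the other hand $(s_n,L^{-n})$ is a cascade if $\beta=0$, and a $\theta$-cascade with $\theta_{s_n}=n^{-\beta}$ if $\beta>0$. Together with Theorem \ref{T:sharp}, this proves the three claims made after \eqref{example}. In particular (E) is strictly weaker than (U).

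\subsection{Oblique projections}

Here the jumps of $\C$ are resolved in a metric different from the one which governs the continuous motion.

\begin{Cor}
Let $\C$ be convex valued and let $\ell$ be as in Definition \ref{D:profile}. Let $S=\{s_n\}$ be the set of jump points of $\ell$, in any order. For $t\in S$ let $|\cdot|_t$ be a Hilbert norm with $\|x\|\le|x|_t\le L\|x\|$, where $L>1$, and let $g_t$ be the projection onto $\C(t)$ for $|\cdot|_t$. If $\Delta\ell(s_n)=O(L^{-n})$, a solution starts at every $y_0\in\C(a)$. If $\Delta\ell(s_n)=o(L^{-n})$, it is unique.
\end{Cor}

\begin{proof}
We have $\Lip(g_t)\le L$, and $\|g_t(x)-x\|\le L\,d(x,\C(t))\le L\Delta\ell(t)$ on $\C(t-)$. Apply Corollary \ref{C:Q}.
\end{proof}

\subsection{Boundedly compact moving sets}

Finally we show that infinite dimension is essential in Theorem \ref{T:sharp}(ii).

\begin{Prop}
Consider data with an arbitrary profile. If the closed bounded subsets of each $\C(t)$ are compact, then a solution starts at every $y_0\in\C(a)$.
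\end{Prop}

\begin{proof}
As in the proof of Theorem \ref{T:main}(i), we may assume \eqref{small}. Let $F_n\uparrow S$ be finite sets. Let $y_n$ start at $y_0$, follow flow lines between the points of $F_n$, and satisfy \eqref{P4} on $F_n$. By \eqref{flow} and \eqref{kick}, each $y_n$ satisfies \eqref{shadow}. In particular $\|y_n(t)-y_n(s)\|\le\ell(s,t)+4m(s,t)$.

By Tychonoff's theorem a subnet converges pointwise to some $y$, which satisfies \eqref{P1} and \eqref{shadow}. The uniform bound on the increments gives $y_n(t-)\to y(t-)$ along this subnet. So \eqref{P4} follows from the continuity of $g_t$, and Lemma \ref{L:recognize} completes the proof.
\end{proof}

\end{document}
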